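\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\Prob}{\mathbb{P}}

\title{Why Random Pruning Needs Almost No Extra Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network whose edges are kept at random with probability $p$ can represent every dense ReLU network of width $n$ and depth $L$ if it is wide enough. Gadhikar, Mukherjee and Burkholz proved this for depth $L+1$ and width of order $n\log(n)/p$, which multiplies the number of weights by about $\log^2(n)/p$. We show that this overhead can be removed. At depth $3L$, width $(1+o(1))\,n/\sqrt p$ suffices whenever $\log(nL)/n\ll p\ll1$. The random mask then has $(1+o(1))Ln^2$ edges, and no mask of any depth, random or designed, can do with fewer than $Ln^2$. More generally, we determine the optimal width at depth $KL$ up to a constant factor, also at extreme sparsity. Additional depth is necessary for these gains: below depth $2L$ the width must be $\Omega(n/p)$. At depth $L+1$ and densities $p=n^{-o(1)}$, $p\le 1/2$, the optimal width is $(1+o(1))\,n\log n/\log(1/(1-p))$, which halves the earlier bound.
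\end{abstract}

\section{Introduction}

Large neural networks are expensive to train, and the cheapest way to make them sparse is to delete edges at random before training begins. This works well in experiments \citep{su,liu}. Wide random networks can even compete with narrow dense ones that have the same number of weights \citep{golubeva}. A random mask, however, places its edges without regard to the task. How many of them are wasted?

The best guarantee known to us suggests that almost all are. \citet{gmb} represent a target of width $n$ and depth $L$ inside a random network of density $p$ and depth $L+1$ by making about $\log(n)/p$ copies of each neuron. The resulting mask has about $\log^2(n)/p$ times as many edges as the dense target. They also prove that width of order $\log(n)/p$ is needed when the random network has one hidden layer, and they interpret the factor $1/p$ as a general limitation of random pruning.

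We show that this limitation depends on depth. It holds for all source networks that are less than twice as deep as the target. If the source is three times as deep, the width factor drops to $1/\sqrt p$, without a logarithm, and asymptotically no edge is wasted. Two ideas are responsible. First, we replace copies of neurons by generic sparse linear combinations. A neuron then needs to reach only $n$ signals, instead of collecting a copy of each of $n$ given ones, and this removes the logarithm. Second, about $1/\sqrt p$ neurons share the work of reaching these signals, and the next layer adds up their results.

\paragraph{Contributions}
\begin{enumerate}
\item We prove that a random mask of depth $3L$ and width $(1+\epsilon)(n/\sqrt p+n)$ represents all targets exactly, provided that $pn$ is at least logarithmic. Widths and densities may vary between layers (Theorem~\ref{thm:deep}).
\item We show that the resulting number of weights is optimal as $p\to0$, including the leading constant, among all masks of all depths (Theorem~\ref{thm:count}, Corollary~\ref{cor:sharp}).
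\item We prove that the optimal width at depth $KL$ has order $n+n/\sqrt{pK}+\log(n)/p$, under the conditions of Corollary~\ref{cor:sharp}. Thus $1/p$ multiplies only a logarithm, and not the target width.
\item We find the optimal width at the original depth $L+1$, and show that no depth below $2L$ avoids the factor $1/p$ (Theorem~\ref{thm:shallow}).
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Source depth & Sufficient width & Necessary width\\
\midrule
\citet{gmb}, $L+1$ & $2n\log(n)/\lambda$ or more & $\Omega(\log(n)/\lambda)$, for depth $2$\\
\midrule
$L+1$ & $(1+o(1))\,n\log(n)/\lambda$ & $(1-o(1))\,n\log(n)/\lambda$\\
less than $2L$ & & $n/(10p)$\\
$2L$ & $(1+o(1))\,n/p$ & \\
$3L$, in blocks $(n,N,N,n)$, $p\to0$ & $(1+o(1))\,n/\sqrt p$ & $(1-o(1))\,n/\sqrt p$\\
$KL$, $K\ge3$ & $O(n+n/\sqrt{pK})$ & $\Omega(n+n/\sqrt{pK})$\\
\bottomrule
\end{tabular}
\caption{\textit{Widths for dense targets of width $n$ and depth $L\ge2$.} Here $\lambda=\log(1/(1-p))$, $p=n^{-o(1)}$, $p\le1/2$, and $K,L\le n^{O(1)}$. The theorems also cover smaller densities.}
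\end{table}

\subsection{Related Work}

The closest result is Theorem 2.2 of \citet{gmb}. For a target with $m_l$ nonzero weights in layer $l$ and failure probability $\delta$, it widens layer $l$ by a factor
\begin{equation}\label{eq:old}
q_l\ge\frac{\log(Lm_{l+1}q_{l+1}/\delta)}{\log(1/(1-p_{l+1}))},\qquad q_L=1,
\end{equation}
assuming that disconnected neurons in the first layer are repaired. Its use of copies follows \citet{burkholz}. We borrow from it the use of large biases to make ReLUs act linearly, and we refine its construction in Theorem~\ref{thm:shallow}(a). Later work has extended the accompanying result on strong lottery tickets to partially frozen networks \citep{otsuka}, and has proved universal approximation on a small set of input coordinates for masks with a graphon limit \citep{pham}. We know of no earlier improvement of \eqref{eq:old}. \citet{isakov} compare topologies of sparse cascades by how well they reconstruct dense matrices.

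Our upper bounds use classical tools: perfect matchings in random bipartite graphs \citep{er}, and the link between matchings and generic determinants \citep{edmonds}, which is also familiar from codes with constrained generator matrices \citep{dau}. Carrying inputs and partial sums through a deep network in separate neurons is a standard device \citep{kidger}.

Our bound on the number of weights is a dimension count. The dimension of ReLU function classes is studied in much greater generality by \citet{grigsby} and \citet{grillo}, and we only give a short direct proof of the case that we need. Our depth bounds iterate a many-to-one map, in the tradition of \citet{montufar} and \citet{telgarsky}. \citet{safran} has proved an exponential separation between all adjacent depths of dense networks. The one-layer case of our Lemma~\ref{lem:peel} is a statement of that kind, and we do not claim such a hierarchy as new. We need in addition that sparse layers can be eliminated two at a time, and that the remaining mask is preserved. Other limits that bounded in-degree places on expressiveness are proved by \citet{hofmann}.

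\section{Optimal Expressiveness of Random Networks}

We first construct representations in deep random networks and show that their size is optimal. We then turn to shallower ones. All statements concern the existence of weights. Complete proofs are in the appendix.

\textbf{Background and Notation}
A network of depth $L$ with widths $(n_0,\dots,n_L)$ computes
\[
f=A_L\circ\phi\circ A_{L-1}\circ\dots\circ\phi\circ A_1,\qquad A_l(x)=W_lx+\mathbf b_l,\quad W_l\in\R^{n_l\times n_{l-1}},
\]
where $\phi(t)=\max\{t,0\}$ acts coordinatewise. Inputs lie in $\D=[-1,1]^{n_0}$. Any other box reduces to this one by shifting and scaling coordinates. We write $\T_{n,L}$ for the class of targets of depth $L$ with all widths equal to $n$. Logarithms are natural unless a base is shown.

\textbf{ER Networks}
A \emph{mask} specifies which weights of a source network may be nonzero. Biases are not masked. In an Erd\H{o}s--R\'enyi mask $\ER(p)$, each edge is present independently with probability $p$. We do not repair the mask in any way. A mask \emph{represents} a target $f_T$ if some choice of its weights and biases computes $f_T$ exactly on $\D$. It is \emph{universal} for a class if it represents every member. We let $N^*(H)$ be the least $N$ for which an $\ER(p)$ mask of depth $H$, with all hidden widths equal to $N$, is universal for $\T_{n,L}$ with probability at least $1/2$.

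A \emph{block} is a sequence of layer masks $S_1,\dots,S_K$ with $a$ inputs and $b$ outputs. It is \emph{complete} if every $W\in\R^{b\times a}$ is a product $B_K\cdots B_1$ with $B_t$ supported in $S_t$. Replacing each target layer by a complete block gives a universal mask (Lemma~\ref{lem:affine}), so our main task is one of linear algebra.

\subsection{Expressiveness of Deep ER Networks}

\paragraph{Single Layer Targets}
We begin with three random layers in place of one dense layer.

\begin{theorem}[Single layer construction]\label{thm:single}
Let $p,\epsilon\in(0,1]$ and
\[
N\ge(1+\epsilon)\Big(\sqrt{ab/p}+\max\{a,b\}\Big).
\]
An $\ER(p)$ block with widths $(a,N,N,b)$ is complete with probability at least
$1-6a^2b\exp(-\epsilon^2p\min\{a,b\}/8)$.
\end{theorem}

\textit{Proof Outline}:
Each output sums a private group of $k\approx\sqrt{a/(pb)}$ neurons in the second hidden layer. Together, the members of a group are adjacent to at least $a$ neurons of the first hidden layer. These can be matched to the $a$ inputs, so for generic first-layer weights they compute a basis of all linear forms. The middle weights are the coefficients of the target row in this basis. See Appendix~\ref{app:single}.

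\paragraph{Deep Target Networks}
Applying the construction to every layer gives our main result.

\begin{theorem}[ER networks of depth $3L$ are universal]\label{thm:deep}
Let $n_0,\dots,n_L\le n$ and $\epsilon,\delta,p_1,\dots,p_L\in(0,1]$. Form a source mask by concatenating $\ER(p_l)$ blocks with widths $(n_{l-1},N_l,N_l,n_l)$ for $l=1,\dots,L$. Suppose that, for all $l$,
\[
N_l\ge(1+\epsilon)\left(\sqrt{\frac{n_{l-1}n_l}{p_l}}+\max\{n_{l-1},n_l\}\right),
\qquad
p_l\min\{n_{l-1},n_l\}\ge\frac8{\epsilon^2}\log\frac{6Ln^3}{\delta}.
\]
Then, with probability at least $1-\delta$, the mask represents every target with widths $(n_0,\dots,n_L)$.
\end{theorem}

A complete block stays complete when inputs or outputs are deleted. Hence the $n_l$ in the hypotheses may be replaced by any upper bounds, which takes care of narrow layers. For $\T_{n,L}$, uniform density $p$ and the smallest permitted width $N$, the expected number of edges is
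\[
Lp(N^2+2nN)=\big(1+O(\epsilon+\sqrt p)\big)Ln^2 .
\]
The gain is visible at ordinary sizes. For $n=4096$, $L=10$, $p=0.1$ and $\delta=0.01$, condition \eqref{eq:old} asks for a width above $900{,}000$. The estimate \eqref{eq:fail} in our proof, with $\epsilon=0.15$, shows that $20{,}000$ is enough at depth $3L$.

\paragraph{Larger Depth and Extreme Sparsity}
Some condition on $pn$ is needed for a block of three layers. A given input is connected to a given output with probability at most $N^2p^3$, which is $O((pn)^2)$ when $N=O(n/\sqrt p)$. Longer blocks remove this obstacle and also reduce the width further.

\begin{theorem}[Trading width for depth]\label{thm:trade}
There are absolute constants $c\ge2$ and $C\ge8c$ with the following property. Let $K\ge3$ be an integer, $p,\delta\in(0,1]$, and $\Lambda=\log(4nLK/(p\delta))$. If
\[
N\ge C\left(n+\frac n{\sqrt{pK}}+\frac\Lambda p\right)
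\qquad\text{and}\qquad
pn\,(pN/8)^{\lfloor K/3\rfloor-1}\ge c\Lambda,
\]
then an $\ER(p)$ mask of depth $KL$ with hidden widths $N$ is universal for $\T_{n,L}$ with probability at least $1-\delta$.
\end{theorem}

The first condition gives $pN/8\ge c\Lambda\ge2$. It therefore implies the second whenever
\begin{equation}\label{eq:depthcond}
pn\ge c\Lambda\qquad\text{or}\qquad K\ge9+3\max\{0,\log_2(1/(pn))\}.
\end{equation}

\textit{Proof Outline}:
One family of disjoint paths carries the encoded input through the block, and another carries partial sums. An edge from the first family to the second is useful in whichever layer it occurs, so the effective density is of order $\min\{1,pK\}$. Trees at both ends connect the inputs and outputs to enough paths. See Appendix~\ref{app:trade}.

\paragraph{Lower Bound on the Number of Weights}
Neither more depth nor a carefully designed mask can beat the edge count above.

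\begin{theorem}[Lower bound at every depth]\label{thm:count}
For all $n\ge2$ and $L\ge1$ there is a target $f_T\in\T_{n,L}$ such that every network that computes $f_T$ on $\D$, of any depth and widths, has at least $Ln^2$ nonzero weights. Moreover, $f_T$ is an invertible affine map near the origin.
\end{theorem}

\textit{Proof Outline}:
We exhibit a family of targets with $Ln^2+n$ parameters that can be recovered from finitely many function values. After rescaling its neurons, a source with $E$ edges has only $E+n$ continuous parameters. See Appendix~\ref{app:count}, which also derives the following consequence.

\begin{corollary}[Optimal widths]\label{cor:sharp}
Let $n\to\infty$.
\begin{enumerate}
\item[(a)] Suppose that $p\to0$ and $pn/\log(nL)\to\infty$, and fix $\eta\in(0,1)$. The probability that $L$ concatenated $\ER(p)$ blocks with widths $(n,N,N,n)$ are universal for $\T_{n,L}$ tends to $1$ if $N\ge(1+\eta)n/\sqrt p$, and to $0$ if $N\le(1-\eta)n/\sqrt p$.
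\item[(b)] Suppose that $K\ge3$, that $K,L,1/p\le n^{O(1)}$, and that \eqref{eq:depthcond} holds with $\delta=1/2$. Then
\[
N^*(KL)=\Theta\left(n+\frac n{\sqrt{pK}}+\frac{\log n}p\right).
\]
\end{enumerate}
\end{corollary}

\subsection{Limits of Shallower ER Networks}

The results above use more layers than \eqref{eq:old}. The next theorem shows that they have to, and how much can be gained without adding any.

\begin{theorem}[Width at depth at most $2L$]\label{thm:shallow}
Fix $\gamma>0$. Let $n\to\infty$ with $n^{\gamma-1}\le p\le1/2$ and $2\le L\le n^{O(1)}$, and put $\lambda=\log(1/(1-p))$. Then:
\begin{enumerate}
\item[(a)] $N^*(L+1)\le(1+o(1))\,n\log(n)/\lambda$ and $N^*(2L)\le(1+o(1))\,n/p$.
\item[(b)] $N^*(L+1)\ge(1-o(1))\,n\log(pn)/\lambda$.
\item[(c)] For large $n$, $N^*(H)\ge n/(10p)$ for every $H<2L$.
\end{enumerate}
Both lower bounds hold already for the representation of a single target, which depends only on $n$ and $L$.
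\end{theorem}

\textit{Proof Outline}:
For the first bound in (a) we use copies, but discard those that miss a required edge. The second bound uses generic linear combinations. For (b) and (c), each target layer but the last two maps exponentially many small cubes onto one large cube, and any hyperplane meets only an exponentially small fraction of the small cubes. On some small cube, the first remaining source layer is therefore affine. If in-degrees are small, so are the first two. Repeating this leaves one hidden layer, in which every output must be adjacent to a neuron for each of $n$ breakpoints. See Appendices~\ref{app:upper} and~\ref{app:lower}.

\textbf{Theoretical Insights}
In the range of Theorem~\ref{thm:shallow}, the bound \eqref{eq:old} has the right order for depth $L+1$. Its logarithm disappears at depth $2L$, and its factor $1/p$ becomes $1/\sqrt p$ at depth $3L$. At that depth, the only remaining obstruction is the number of edges.

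\section{Conclusions}

A sparse random mask can represent all dense networks of a given size with asymptotically the same number of weights, at three times the depth. Any depth below twice that of the target forces the width factor $1/p$. We have not determined the optimal width for depths from $2L$ to $3L-1$, nor the constant in Corollary~\ref{cor:sharp}(b). Our results concern fully-connected networks with freely chosen real weights. They do not bound the size of those weights or show that training finds them.

\appendix
\section{Appendix}

\subsection{Basic Lemmas}

A binomial variable $X$ with mean $\mu$ satisfies the Chernoff bound $\Prob(X\le\mu-t)\le e^{-t^2/(2\mu)}$. In particular, $\Prob(X<\mu/2)\le e^{-\mu/8}$, and
\begin{equation}\label{eq:chernoff}
\Prob(X<a)\le e^{-\epsilon^2a/4}\qquad\text{if }\mu\ge(1+\epsilon)a\text{ and }0<\epsilon\le1 .
\end{equation}
Since $(1-p)^k\le e^{-pk}\le1/(1+pk)$, we also have
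\begin{equation}\label{eq:union}
1-(1-p)^k\ge\frac{pk}{1+pk}.
\end{equation}
In all constructions, weights that are not specified are zero.

\begin{lemma}[From blocks to networks]\label{lem:affine}
Suppose that, for $l=1,\dots,L$, block $l$ is complete and has $n_{l-1}$ inputs and $n_l$ outputs. Then the concatenation of the blocks represents every target with widths $(n_0,\dots,n_L)$.
\end{lemma}

\begin{proof}
The inputs that target layer $l$ receives as $x$ ranges over $\D$ form a compact set. Factor $W_l$ through block $l$. Choose the biases inside the block, one layer after another, so large that all internal pre-activations are positive on this set. On this set, the block then computes an affine map with linear part $W_l$, and its last bias can be chosen to make this map $A_l$. For $l<L$, the output neurons of the block apply $\phi$, as the target does.
\end{proof}

\begin{lemma}[Private neighbors]\label{lem:private}
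Join each of $r$ vertices to each vertex of a pool of size at least $rk+s$ independently with probability $p$, where $ps\ge2k$. With probability at least $1-re^{-ps/8}$, the $r$ vertices have pairwise disjoint sets of $k$ neighbors each.
\end{lemma}

\begin{proof}
Expose the $r$ vertices in turn, and let each take $k$ unused neighbors. At least $s$ pool vertices are always unused. The number of available neighbors is thus binomial with mean at least $ps\ge2k$, and it is below $k$ with probability at most $e^{-ps/8}$.
\end{proof}

\begin{lemma}[Sparse encoding]\label{lem:code}
Let $T_1,\dots,T_b\subseteq\{1,\dots,M\}$ be fixed sets of size at least $a$, and let $S$ be an $M\times a$ mask from $\ER(p)$. With probability at least $1-4ba^2e^{-pa/2}$, there is a matrix $G$ supported in $S$ such that every $W\in\R^{b\times a}$ can be written as $W=RG$, with row $i$ of $R$ supported in $T_i$.
\end{lemma}

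\begin{proof}
We may assume that $|T_i|=a$. If the rows $T_i$ of $S$ have no perfect matching to the columns, then by Hall's theorem they contain an $s\times(a+1-s)$ zero submatrix for some $1\le s\le a$. Put $z=a^2e^{-pa/2}$. By the symmetry between rows and columns, this has probability at most
\[
2\sum_{1\le s\le(a+1)/2}\binom as\binom a{s-1}e^{-ps(a+1-s)}\le2\sum_{s\ge1}z^s .
\]
The probability is therefore at most $4z$ if $z\le1/2$, and trivially so otherwise.

Suppose that all $b$ matchings exist, and regard the permitted entries of $G$ as variables. Each determinant $\det G_{T_i}$ is a nonzero polynomial, because a matching contributes a monomial that no other term cancels. Choose $G$ where the product of these polynomials is nonzero. The rows of each $G_{T_i}$ are then a basis of $\R^a$, in which we expand row $i$ of $W$.
\end{proof}

\subsection{Representing a Target Layer with Three ER Layers}\label{app:single}

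\begin{proof}[Proof of Theorem~\ref{thm:single}]
If $\epsilon pb<2$, the claimed probability is negative, so assume $\epsilon pb\ge2$. Let $k=\lceil\sqrt{a/(pb)}\,\rceil$. Then $bk\le\sqrt{ab/p}+b$ and $a/(pk)\le\sqrt{ab/p}$. Hence
\begin{equation}\label{eq:two}
N\ge(1+\epsilon)bk\qquad\text{and}\qquad N\ge(1+\epsilon)\,a\,\frac{1+pk}{pk}.
\end{equation}
We expose the three masks from last to first.

Apply Lemma~\ref{lem:private} to $S_3$ with $r=b$ and $s=\epsilon bk$. It gives disjoint sets $U_1,\dots,U_b$ of $k$ neurons in the second hidden layer, such that all of $U_i$ is adjacent to output $i$.

Next expose $S_2$. Let $T_i$ be the set of neurons in the first hidden layer that have an edge to $U_i$. Its size is binomial with mean $N(1-(1-p)^k)$, which is at least $(1+\epsilon)a$ by \eqref{eq:union} and \eqref{eq:two}. By \eqref{eq:chernoff}, $|T_i|\ge a$ except with probability $e^{-\epsilon^2a/4}$.

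The sets $T_i$ are independent of $S_1$, so Lemma~\ref{lem:code} provides a matrix $G$ supported in $S_1$. The probability that any of these steps fails is at most
\begin{equation}\label{eq:fail}
b\left(e^{-\epsilon pbk/8}+e^{-\epsilon^2a/4}+4a^2e^{-pa/2}\right)\le6a^2b\,e^{-\epsilon^2p\min\{a,b\}/8}.
\end{equation}

Suppose that no step fails, and let $W$ be arbitrary. Write $W=RG$ as in Lemma~\ref{lem:code} and put $B_1=G$. For each $i$ and each $v\in T_i$, pick one $u\in U_i$ adjacent to $v$ and put $(B_2)_{uv}=R_{iv}$. No entry is assigned twice, because the $U_i$ are disjoint. Finally, put $(B_3)_{iu}=1$ for $u\in U_i$. Then $B_3B_2=R$, and so $B_3B_2B_1=W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
By Theorem~\ref{thm:single}, each block is complete except with probability $\delta/L$. A union bound and Lemma~\ref{lem:affine} finish the proof.
\end{proof}

\subsection{Representing a Target Layer with $K$ ER Layers}\label{app:trade}

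\begin{proof}[Proof of Theorem~\ref{thm:trade}]
Use only $n$ fixed neurons in every $K$-th layer. By Lemma~\ref{lem:affine}, it suffices to show that each of the resulting $L$ blocks is complete except with probability $\delta/L$. Put $\Gamma=c\Lambda$, so that $\Gamma\ge4$. We prove the claim for a block with $a=\max\{n,\lceil\Gamma\rceil\}$ inputs and outputs. Deleting the surplus ones then gives it for $n$. Define
\[
h=\lfloor K/3\rfloor-1,\quad J=K-2h-2,\quad
q=\Big\lceil\frac\Gamma{pa}\Big\rceil,\quad
k=\Big\lceil2+\frac2{\sqrt{pJ}}+\frac\Gamma{pa}\Big\rceil,\quad M=ak .
\]
Then $J\ge K/3$, $aq\le M$, $pM\ge\Gamma$, and $M=O(n+n/\sqrt{pK}+\Gamma/p)$ with an absolute constant. We choose $C$, depending on $c$, so that $N\ge4M$. Number the neuron layers of the block $0,\dots,K$, so that $S_t$ joins layers $t-1$ and $t$. The five steps below examine disjoint sets of edges.

\emph{Step 1: trees.}
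Let $\beta=\lfloor pN/4\rfloor\ge pN/8$ and $q_t=\min\{\beta^t,q\}$. The second hypothesis gives $\beta^h\ge q$, so $q_0=1$ and $q_h=q$. We grow disjoint trees from the inputs, each with $q_t$ vertices in layer $t\le h$. To pass from $t$ to $t+1$, give each of the $aq_t$ current vertices $\lceil q_{t+1}/q_t\rceil\le\beta$ private neighbors and discard the surplus. This takes at most $2aq\le N/2$ neurons. So Lemma~\ref{lem:private} applies with $s=N/2$, and the failure probability is at most $Me^{-\Gamma/4}$ per layer. In the same way, grow trees backwards from the outputs to layer $K-h$.

Call a neuron of layer $h+1$ \emph{linked} to an input if it is adjacent to one of the $q$ vertices of that input's tree in layer $h$. Define links between layer $K-h-1$ and the outputs likewise. Given the trees, links are independent. By \eqref{eq:union}, $pq\ge\Gamma/a$ and $a\ge\Gamma$, each has probability
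\[
p'=1-(1-p)^q\ge\Gamma/(2a).
\]

\emph{Step 2: groups.}
In each layer $t=h+1,\dots,K-h-1$, fix disjoint sets $X_t$ and $Y_t$ of $2M$ neurons. Apply Lemma~\ref{lem:private} with $s=M$ to the links between the outputs and $Y_{K-h-1}$. This is allowed because $p'M\ge\Gamma k/2\ge2k$. We obtain disjoint sets $U_1,\dots,U_a$ of size $k$, with all of $U_i$ linked to output $i$. Since $k\ge2$, the failure probability is at most $ae^{-\Gamma/8}$.

\emph{Step 3: paths.}
Extend the $M$ neurons of $\bigcup_iU_i$ backwards to layer $h+1$ along disjoint paths inside the sets $Y_t$. Call these paths \emph{accumulators}. Likewise, extend $M$ fixed neurons of $X_{K-h-1}$ inside the sets $X_t$, and call these paths \emph{carriers}. Each of the $2J$ extensions by one layer is an instance of Lemma~\ref{lem:private} with one neighbor per vertex and $s=M$. It fails with probability at most $Me^{-\Gamma/8}$.

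\emph{Step 4: cross edges.}
Expose the edges from $X_{t-1}$ to $Y_t$. Let $T_i$ be the set of carriers that have such an edge to an accumulator ending in $U_i$. Each carrier has $kJ$ potential edges of this kind, so $|T_i|$ is binomial with mean at least $ak/(1+1/(pkJ))$. This is at least $2a$, because $k\ge2+2/\sqrt{pJ}\ge2+2/(pkJ)$. By \eqref{eq:chernoff}, all $T_i$ have size at least $a$, except with probability $ae^{-a/4}\le ae^{-\Gamma/4}$.

\emph{Step 5: encoding.}
Apply Lemma~\ref{lem:code} to the links between the inputs and the first neurons of the carriers. It gives a matrix $G\in\R^{M\times a}$, except with probability $4a^3e^{-p'a/2}\le4a^3e^{-\Gamma/4}$.

Suppose that all steps succeed, and write a given matrix as $W=RG$. Put weight $1$ on all tree edges and path edges, and on one edge from each $u\in U_i$ to the tree of output $i$. Put each nonzero $G_{vj}$ on one edge that realizes the link from input $j$ to carrier $v$. In the resulting linear network, carrier $v$ holds $(Gx)_v$ along its whole length. For each $v\in T_i$, put $R_{iv}$ on one cross edge from carrier $v$ to an accumulator ending in $U_i$. Accumulators start at zero, so output $i$ equals $\sum_vR_{iv}(Gx)_v=(Wx)_i$. The block is therefore complete.

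The total failure probability is at most $(2KM+6M^3)e^{-\Gamma/8}\le4KM^3e^{-\Gamma/8}$. We have $M=O(n\Gamma/p)$ and $LK(n/p)^3\le\delta e^{3\Lambda}$. The failure probability is thus $(\delta/L)\cdot O(\Gamma^3e^{3\Lambda-\Gamma/8})$, with an absolute implied constant. Since $\Gamma=c\Lambda$ and $\Lambda\ge2$, this is at most $\delta/L$ for a large enough absolute constant $c$.
\end{proof}

\subsection{Lower Bound on the Number of Weights}\label{app:count}

We use the fact that a semialgebraic map does not increase the dimension of a semialgebraic set, and preserves it if the map is injective \citep[Theorem 2.8.8]{bcr}.

\begin{proof}[Proof of Theorem~\ref{thm:count}]
\emph{A family of targets.}
For $1\le l<L$, let $v_{l,1},\dots,v_{l,n}$ be a basis of $\R^n$. Let $u_l$ be the invertible affine map with components $u_{l,j}(x)=1-\langle v_{l,j},x\rangle$. Let $u_0$ be the identity, and let $u_L$ be any invertible affine map. These data form a parameter $\theta\in\R^{Ln^2+n}$. Let $f_\theta$ be the target with layers $A_l=u_l\circ u_{l-1}^{-1}$. Wherever $u_{l,j}\ge0$ for all hidden neurons $(l,j)$, the pre-activation of each such neuron is $u_{l,j}$, and $f_\theta=u_L$. This is the case near the origin.

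Choose $\theta_0$ so that the $v_{l,j}$ are distinct and have Euclidean norm $2$. At the point $v_{l,j}/4$, which is interior to $\D$, neuron $(l,j)$ has pre-activation zero. All other hidden neurons have positive pre-activation there, by the Cauchy--Schwarz inequality. Nearby there is therefore an open set on which $(l,j)$ has negative pre-activation and all others have positive pre-activation. On this set,
\begin{equation}\label{eq:piece}
f_\theta=u_L-c_{l,j}\,u_{l,j},\qquad c_{l,j}=W_L\cdots W_{l+1}e_j\ne0 .
\end{equation}
Fix $n+1$ affinely independent sample points in each of these open sets, and $n+1$ more near the origin. For $\theta$ in a small open ball $\Theta$ around $\theta_0$, the maps $u_l$ stay invertible and the signs of all hidden pre-activations at the sample points are unchanged.

Let $\Phi(\theta)$ list the values of $f_\theta$ at the sample points. This list determines $u_L$ and, by \eqref{eq:piece}, each affine map $c_{l,j}u_{l,j}$. Since $u_{l,j}(0)=1$ and $c_{l,j}\neq0$, it determines $c_{l,j}$ and then $u_{l,j}$. So $\Phi$ is an injective semialgebraic map on $\Theta$.

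\emph{Counting source parameters.}
Fix an architecture and a mask with $E<Ln^2$ edges. Dividing the incoming weights and the bias of a hidden neuron by a positive number, and multiplying its outgoing weights by that number, does not change the function. We may thus assume that all hidden biases lie in $\{-1,0,1\}$. The set $Y$ of value lists that this mask can produce is then a finite union of semialgebraic images of $\R^{E+n}$. Hence $\Phi^{-1}(Y)$ has dimension at most $E+n<\dim\Theta$, and it has Lebesgue measure zero. There are only countably many architectures and masks, so some $\theta\in\Theta$ avoids all these null sets. Take $f_T=f_\theta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
(a) The first claim is Theorem~\ref{thm:deep} with $\epsilon=\eta/2$ and $\delta=1/n$. If $N\le(1-\eta)n/\sqrt p$, the number of edges is binomial with mean at most $((1-\eta)^2+2\sqrt p)Ln^2$. By Chebyshev's inequality, it is below $Ln^2$ with probability tending to $1$, and Theorem~\ref{thm:count} applies.

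(b) The upper bound is Theorem~\ref{thm:trade}, since $\Lambda=O(\log n)$. Conversely, suppose that the target of Theorem~\ref{thm:count} is represented with probability at least $1/2$. Its Jacobian has rank $n$ on an open set, so $N\ge n$. The expected number of edges is then at most $KLpN^2$, and Markov's inequality gives $N\ge n/\sqrt{2pK}$. Finally, no input may be isolated, so $(1-(1-p)^N)^n\ge1/2$, which implies $n(1-p)^N\le1$. For $p\le1/2$ this gives $N\ge\log(n)/(2p)$. For $p>1/2$ the same inequality follows from $N\ge n$.
\end{proof}

\subsection{Upper Bounds at Depths $L+1$ and $2L$}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}(a)]
Fix $\epsilon\in(0,1/3)$, so that $(1-\epsilon)(1+3\epsilon)\ge1+\epsilon$. Put
\[
q=\lceil\log(n/\epsilon)/\lambda\rceil,\qquad n'=\lceil(1+3\epsilon)n\rceil,\qquad N=\lceil(1+3\epsilon)n'q\rceil .
\]
Then $n(1-p)^q\le\epsilon$. Number the hidden layers of a source of depth $L+1$ by $0,\dots,L-1$. In each of them we select $n$ disjoint groups of $q$ neurons, exposing the masks in order.

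In layer $0$, group $j$ consists of private neighbors of input $j$. By Lemma~\ref{lem:private} with $s=\epsilon nq$, these exist except with probability $ne^{-\epsilon pn/8}$. Call a neuron in layer $l\ge1$ \emph{good} if it has an edge from each selected group of layer $l-1$. Neurons are good independently with probability at least $1-\epsilon$. By \eqref{eq:chernoff}, at least $n'q$ are good, except with probability $e^{-\epsilon^2n/4}$. Form $n'$ groups of good neurons. If $l<L-1$, select any $n$ of them. If $l=L-1$, select $n$ groups that each have an edge to every output. The groups have this property independently with probability at least $1-\epsilon$, so the selection fails with probability at most $e^{-\epsilon^2n/4}$. The total failure probability tends to zero.

Let the neurons of group $j$ in layer $0$ compute $x_j+1\ge0$. For $l\ge1$, give each neuron of group $i$ the weight $(W_l)_{ij}$ on one edge from each group $j$ of layer $l-1$. Give it the target bias, corrected for the shift if $l=1$. Treat output $i$ in the same way, with $l=L$. This represents the target. As $\epsilon$ was arbitrary, the first bound follows.

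For depth $2L$, use blocks with widths $(n,N,n)$, where $N=\lceil(1+\epsilon)n/p\rceil$. Let $T_i$ be the neighborhood of output $i$ of a block. By \eqref{eq:chernoff} and Lemma~\ref{lem:code}, the block is complete except with probability $n(e^{-\epsilon^2n/4}+4n^2e^{-pn/2})=o(1/L)$. Now apply Lemma~\ref{lem:affine}.
\end{proof}

\subsection{Lower Bounds below Depth $2L$}\label{app:lower}

Let $n\ge5$, $m=\lfloor n/5\rfloor$ and $Q=[-2,2]^m$. The in-degree of a neuron is its number of nonzero incoming weights. Hyperplanes are affine.

\begin{lemma}[Cubes in general position]\label{lem:cubes}
There are $\rho>0$, cubes $Q_\sigma=z_\sigma+\rho Q\subset Q$ indexed by $\sigma\in\{-1,0,1\}^m$, and a network $g:\R^m\to\R^m$ with one hidden layer of $5m$ neurons, such that:
\begin{enumerate}
\item[(i)] no hyperplane meets more than $2^{m-1}$ of the $3^m$ cubes;
\item[(ii)] $g(z_\sigma+\rho y)=y$ for all $\sigma$ and all $y\in Q$.
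\end{enumerate}
\end{lemma}

\begin{proof}
Let $e(\sigma)\in\{0,1\}^{2m}$ list the $m$ indicators of $\sigma_i=1$, followed by those of $\sigma_i=-1$. Choose $V\in\R^{m\times2m}$ with entries algebraically independent over $\mathbb Q$. Take it so close to $[I,-I]$ that $z_\sigma=Ve(\sigma)$ satisfies $\|z_\sigma-\sigma\|_\infty<1/8$ for all $\sigma$.

Let $\Sigma$ be a set of more than $2^{m-1}$ indices. An affine subspace of dimension $d$ projects injectively onto some $d$ coordinates, so it contains at most $2^d$ binary vectors \citep{odlyzko}. The affine hull of $e(\Sigma)$ thus has dimension at least $m$. Hence there is an integer $2m\times m$ matrix $R$ of rank $m$ whose columns are differences $e(\sigma_i)-e(\sigma_0)$, with $\sigma_0,\dots,\sigma_m\in\Sigma$. The integer polynomial $X\mapsto\det(XR)$ is nonzero at $X=R^\top$, so $\det(VR)\ne0$. This means that $z_{\sigma_0},\dots,z_{\sigma_m}$ are affinely independent. Affine independence survives small perturbations, and there are finitely many sets $\Sigma$. So (i) holds for a small enough $\rho<1/16$.

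The function $\chi(t)=2\phi(t-1/4)-2\phi(t-3/4)$ is $0$ for $t\le1/4$ and $1$ for $t\ge3/4$. Apply it coordinatewise, and set
\[
g(x)=\rho^{-1}\Big(\phi(x+2\cdot\mathbf 1)-2\cdot\mathbf 1-V\big(\chi(x),\chi(-x)\big)\Big).
\]
Every $x\in Q_\sigma$ satisfies $\|x-\sigma\|_\infty<1/4$. So $(\chi(x),\chi(-x))=e(\sigma)$ and $g(x)=(x-z_\sigma)/\rho$, which is (ii).
\end{proof}

To \emph{remove $j$ layers} from a network means to delete its first $j$ hidden layers and to feed the next layer by an unconstrained affine map of a new input. All later weight matrices stay unchanged. If there are at most $j$ hidden layers, the result is an affine map.

\begin{lemma}[Removing one or two layers]\label{lem:peel}
Let $F$ be a function on $\R^m$. Suppose that a network with hidden widths at most $N$ computes $F\circ g$ on $Q$.
\begin{enumerate}
\item[(i)] If $N\le(3/2)^m$, one layer can be removed so that the result computes $F$ on $Q$.
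\item[(ii)] If all neurons of the second hidden layer have in-degree at most $\Delta$, and $N2^{\Delta+1}\le(3/2)^m$, then two layers can be removed so that the result computes $F$ on $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
List the pre-activations of the first hidden layer, which are affine functions. In case (ii), extend the list as follows. For each neuron of the second hidden layer and each subset of its in-neighbors, add the affine function that gives its pre-activation when exactly these in-neighbors are active. In both cases the list has at most $(3/2)^m$ members. By Lemma~\ref{lem:cubes}(i), the zero sets of the nonconstant members meet at most $(3/2)^m2^{m-1}<3^m$ cubes. On some $Q_\sigma$, all listed functions therefore have constant sign. The output of the first hidden layer, and in case (ii) also of the second, is affine on that cube. Substitute $x=z_\sigma+\rho y$ and use Lemma~\ref{lem:cubes}(ii).
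\end{proof}

A sparse first layer can be removed without using up any target layer.

\begin{lemma}[Removing a sparse first layer]\label{lem:first}
There is a linear map $P:\R^n\to\R^m$ with the following property. Suppose that a network computes $F\circ P$ on $\D$, and that its first hidden layer has at most $(3/2)^m$ neurons, each of in-degree at most $n-m$. Then one layer can be removed so that the result computes $F$ on $Q$.
\end{lemma}

\begin{proof}
Put $d=n-m$. Let $Z$ be the column space of an $n\times d$ Vandermonde matrix with distinct nodes, so that any $d$ coordinate functions are linearly independent on $Z$. Call an affine function \emph{sparse} if it is nonconstant and depends on at most $d$ coordinates. A sparse function is nonconstant on $Z$.

Fix a finite set of more than $d(3/2)^m$ points of $Z$, interior to $\D$, such that any $d+1$ of them are affinely independent. No sparse function vanishes at $d+1$ of these points. The sparse functions with unit gradient and a zero in $\D$ form a compact set. Hence there is $r>0$ such that the balls of radius $r$ in $\R^n$ around the points lie in $\D$, and no sparse function has zeros in $d+1$ of these balls. Otherwise, a limit as $r\to0$ would vanish at $d+1$ centers.

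Let $P$ be the orthogonal projection onto $Z^\perp\cong\R^m$, scaled so that the image of the ball of radius $r$ in $Z^\perp$ contains $Q$. The nonconstant first-layer pre-activations of the given network are sparse, so they have zeros in at most $d(3/2)^m$ of the balls. The first layer is thus affine on one of the balls, with center $z\in Z$, say. For $y\in Q$, substitute $x=z+(P|_{Z^\perp})^{-1}y$. This point lies in that ball and satisfies $Px=y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}(b) and (c)]
Let all $n$ components of $F:\R^m\to\R^n$ be equal to $\sum_{j=1}^n\phi(y_1-j/n)$, and define
\[
f_T=F\circ\underbrace{g\circ\dots\circ g}_{L-2}\circ P .
\]
This network has $L-1$ hidden layers of width at most $n$. After padding, it belongs to $\T_{n,L}$. We use the following observation.

\begin{quote}
$(*)$ If a network with one hidden layer computes $F$ on $Q$, then this layer contains $n$ disjoint sets of neurons, each of which has an edge to every output.
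\end{quote}
To see this, restrict to the line $y=te_1$. Each hidden neuron has at most one breakpoint on it, and every output has a breakpoint at each $t=j/n$. Let the $j$-th set consist of the neurons with breakpoint $j/n$.

In both parts we only consider widths $N\le n^3$, so $N\le(3/2)^m$ for large $n$. Since $p\le1/2$ and $n-m\ge4n/5$, all neurons in the first hidden layer have at most $n-m$ incoming edges, except with probability $Ne^{-\Omega(n)}$. We assume this from now on.

(b) Fix $\epsilon\in(0,1)$, let $q=(1-\epsilon)\log(pn)/\lambda$, and let $N\le nq$. Suppose that the mask of depth $L+1$ represents $f_T$. It has $L$ hidden layers. Remove one by Lemma~\ref{lem:first}, and $L-2$ more by Lemma~\ref{lem:peel}(i). The result computes $F$ on $Q$ with one hidden layer and the original output weights. By $(*)$, some set of at most $N/n\le q$ neurons in the last hidden layer has an edge to every output. For a fixed set, this has probability at most
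\[
\big(1-(1-p)^q\big)^n\le\exp\big(-n(pn)^{\epsilon-1}\big)=\exp\big(-(pn)^\epsilon/p\big).
\]
Since $\lambda\ge p$, there are at most $(N+1)^q=\exp(O(\log^2n)/p)$ sets. As $pn\ge n^\gamma$, the union bound tends to zero. So $f_T$ is represented with probability $o(1)$.

(c) Let $H<2L$ and $N\le n/(10p)$. Beyond the first hidden layer, the number of incoming edges of each neuron is binomial with mean at most $n/10$. There are polynomially many neurons. By the Chernoff bound for the upper tail, all these numbers are at most $\Delta=0.11n$ with probability $1-o(1)$. Because $\frac15\log_2(3/2)>0.116$, we have $N2^{\Delta+1}\le(3/2)^m$ for large $n$.

Suppose that such a mask represents $f_T$. It has at most $2L-2$ hidden layers. Apply Lemma~\ref{lem:first} once and Lemma~\ref{lem:peel}(ii) $L-2$ times. Each application is valid, since only the first weight matrix of the current network differs from those of the source. The result computes $F$ on $Q$ with at most $(2L-2)-1-2(L-2)=1$ hidden layer. As $F$ is not affine on $Q$, exactly one hidden layer remains, and the output weights are the original ones. By $(*)$, every output has in-degree at least $n>\Delta$, a contradiction.
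\end{proof}

\end{document}
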